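# ON THE SIZE OF CONVEX PROGRAMS THAT REPLACE PROBLEMS WITH BOOLEAN VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X\subseteq\{0,1\}^n$, $n\ge2$, be any set of $S$ points. A convex set that projects onto $\operatorname{conv}\{xx^{\mathsf T}:x\in X\}$ turns every quadratic problem on $X$ into a convex program. Complete enumeration gives such a set with $S$ linear inequalities. We prove that if such a set is described by arbitrary polynomial inequalities, then the number of variables or the sum of the degrees is at least $S^{1/8}/(400n^4)-1$. For a hyperbolic program the degree alone satisfies this bound, whatever the number of variables. In particular, exact hyperbolic formulations of the cut polytope have degree $2^{\Omega(n)}$. Related bounds are proved for exponential constraints and for formulations with integer variables.

---

Since the work of Dantzig, Fulkerson and Johnson [1] and Gomory [2], integer problems have been attacked by replacing them with linear programs. Finkelshtein [3] gave a cutting-plane algorithm for problems with Boolean and continuous variables and compared it with complete enumeration. His general estimates of the number of iterations equal the number of candidate Boolean vectors: $2^n$, or a product of group sizes when there are multiple-choice constraints.

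Can one convex program, prepared in advance for all objective functions, be much smaller than this enumeration? For linear programs with auxiliary variables, the study of this question was begun by Yannakakis [4]. Fiorini, Massar, Pokutta, Tiwary and de Wolf [5] proved that the cut polytope needs exponential size. Lee, Raghavendra and Steurer [6] proved a superpolynomial bound for semidefinite programs, and exponential semidefinite bounds have recently appeared in [7–9].

Convex programming is wider than these two classes. Interior-point methods apply to hyperbolic programs [10], whose cones can require exponentially large descriptions by matrix inequalities [11]. Some convex semialgebraic sets have no semidefinite formulation at all [12]. For such programs the known obstructions come from the structure of faces [13] (see the survey [14]). We know of no earlier superpolynomial bound for hyperbolic or general semialgebraic formulations of a combinatorial polytope.

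This note gives such bounds for quadratic optimization over an arbitrary set of Boolean vectors. They have a common geometric cause. Every exact convex formulation of moderate dimension is entered and left by some curve of low degree a very large number of times (Theorem 1). This is incompatible with a short description by polynomials (Theorem 2), by hyperbolic constraints (Theorem 3), or by exponential constraints or shallow circuits (Theorem 4). A small number of integer variables does not remove the obstruction (Theorem 5). Semidefinite programs are a special case of Theorem 3, and no priority is claimed for exponential semidefinite bounds on the full cube.

The curve follows the centres of gravity of the level sets $w\cdot x=t$ of a random linear form with large integer coefficients. Several ingredients are known:

- The inequalities $(w\cdot x-k)(w\cdot x-k-1)\ge0$ are those of Boros and Hammer [15].
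- Continuation of averages from integer to fractional levels was used, with unit weights, by Grigoriev [16] and in [6].
- The second-moment estimate for random subset sums is the hashing argument of Impagliazzo and Naor [17].
- Lower bounds obtained by counting sign changes along a parametric family occur in Mulmuley's work [18].

The problems to be replaced are

$$f(x)=c_0+\sum_{1\le i\le j\le n}c_{ij}x_ix_j\to\min,\qquad x\in X. \tag{1}$$

Here $n\ge2$, $X\subseteq\{0,1\}^n$ is nonempty, and $S=|X|$. The objective becomes linear after the introduction of continuous variables $y_{ij}$ subject to

$$0\le y_{ij}\le x_i,\qquad y_{ij}\le x_j,\qquad y_{ij}\ge x_i+x_j-1. \tag{2}$$

Thus, when $X$ is given by linear constraints, (1) is a problem of the kind treated in [3].

Put $y(x)=(x_ix_j)_{i\le j}$ and $P=\operatorname{conv}y(X)$. Let $\tilde f(y)=c_0+\sum c_{ij}y_{ij}$, and let $m$ and $M$ be the minimum and maximum of $f$ on $X$. Since $x_i^2=x_i$, every polynomial of degree at most two can be written in the form (1).

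For $\varepsilon\ge0$, an *$\varepsilon$-formulation* is a convex set $C\subseteq\mathbb R^R$ together with an affine map $\pi$ such that

$$y(X)\subseteq\pi(C), \tag{3}$$

$$\tilde f(\pi u)\ge m-\varepsilon(M-m)\quad\text{for all } u\in C \text{ and all } f. \tag{4}$$

For $\varepsilon=0$ these conditions say that $\pi(C)=P$, and the formulation is called *exact*. In that case $\varepsilon^{-1/2}$ is read as $+\infty$.

**Remark.** The simplex $\lambda_x\ge0$, $\sum_{x\in X}\lambda_x=1$, with $\pi\lambda=\sum\lambda_xy(x)$, is an exact formulation. It corresponds to complete enumeration. All bounds below concern one set $C$ serving every objective function. They are not bounds on the running time of arbitrary algorithms.

A *curve of degree at most $d$* is a map $\gamma=(p_1/p_0,\dots,p_R/p_0)$ on a closed interval, where the $p_i$ are polynomials of degree at most $d$ and $p_0>0$ on the interval. The curve *leaves $C$ at least $L$ times* if there are $t_1<t_1'<\dots<t_L<t_L'$ with $\gamma(t_i)\in C$ and $\gamma(t_i')\notin C$.

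**Theorem 1.** *Let $C\subseteq\mathbb R^R$ be any $\varepsilon$-formulation, and put*

$$\Theta=\min\left\{\bigl(S/(R+1)^2\bigr)^{1/6},\ \varepsilon^{-1/2}\right\}. \tag{5}$$

*Some curve of degree at most $n$ leaves $C$ at least $\lfloor\Theta/(1200n^4)\rfloor$ times. Some curve of degree at most $2$ leaves $C$ at least $\lfloor(\Theta/(R+1))^{1/3}/(200n^3)\rfloor$ times.*

We construct the curve in a form that will also serve the later theorems. The construction uses (3) but not (4).

Choose $B(x)\in C$ with $\pi B(x)=y(x)$ for each $x\in X$. Put $b(x)=(1,B(x))$, and let $V$ be the linear span of these vectors. The first coordinate of $v\in V$ is denoted by $v_0$.

Let $K\subseteq\{v\in V:v_0\ge0\}$ be a convex cone containing every $b(x)$. We call $K$ *$\kappa$-rounded* if there are a point $e\in\operatorname{conv}b(X)$ and a positive semidefinite quadratic form $\|\cdot\|^2$ on $V$ such that

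$$\|b(x)\|\le\kappa\quad(x\in X),\qquad e+v\in K\quad\text{whenever }\|v\|\le1. \tag{6}$$

Since $e_0=1$, the second condition implies $|v_0|\le\|v\|$ for all $v$. In particular $\kappa\ge1$. The form is extended to complex vectors by $\|v+iv'\|^2=\|v\|^2+\|v'\|^2$.

**Lemma 1.** *Let $K$ be $\kappa$-rounded. Let $d\ge2$, $N$ and $L$ be positive integers, put $T=n^2N$ and $\delta=1/(100T^3)$, and suppose that*

$$6T\le(S/\kappa^2)^{1/6},\qquad 100n^2L\le N(\kappa N^2)^{-1/(d+1)}. \tag{7}$$

*Then there are an integer $t_0$ and a polynomial map $p:\mathbb R\to V$ of degree at most $d$, with $p_0>0$ on $[t_0,t_0+L]$, having the following properties. Write $p=p_0\cdot(1,\gamma)$. For each $k=t_0,\dots,t_0+L-1$:*

a) *$p(k)\in K+\delta e$;*

b) *there is a quadratic $f_k$, with $0\le f_k\le2T^2$ on $\{0,1\}^n$, such that $\tilde f_k(\pi\gamma(k+\tfrac12))<-\tfrac1{16}$.*

**Proof.** By (7), $N\ge400$ and $L\le N/(100n^2)$.

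**Choice of the linear form.** Let $w_1,\dots,w_n$ be independent, each a sum of $n$ independent uniform elements of $\{0,\dots,N-1\}$. Then $w\cdot x\in\{0,\dots,T-1\}$ for every Boolean $x$. Put

$$\Phi(\alpha)=\frac1S\sum_{x\in X}b(x)\exp(2\pi i\alpha\,w\cdot x),\qquad A=\{\alpha:1/N\le|\alpha|\le1/2\}.$$

For $\alpha\in A$,

$$\bigl|\mathbf E\exp(2\pi i\alpha w_j)\bigr|=\left|\frac{\sin\pi N\alpha}{N\sin\pi\alpha}\right|^n\le(2N|\alpha|)^{-n}\le2^{-n}.$$

Distinct Boolean vectors differ by $\pm1$ in some coordinate. Hence

$$\bigl|\mathbf E\exp\bigl(2\pi i\alpha\,w\cdot(x-x')\bigr)\bigr|\le2^{-n}\qquad(x\ne x').$$

Expanding the square and separating the terms with $x=x'$, we obtain

$$\mathbf E\|\Phi(\alpha)\|^2\le\kappa^2(S^{-1}+2^{-n})\le2\kappa^2/S\qquad(\alpha\in A).$$

We may therefore fix $w$ so that

$$\int_A\|\Phi(\alpha)\|\,d\alpha\le\kappa\sqrt{2/S}\le\sqrt2\,(6T)^{-3}\le\delta. \tag{8}$$

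**Passage to fractional levels.** For integer $t$ put

$$G(t)=\frac1S\sum_{x\in X:\ w\cdot x=t}b(x)=\int_{-1/2}^{1/2}\Phi(\alpha)\exp(-2\pi i\alpha t)\,d\alpha.$$

Then $G(t)\in K$. Choose $t_0\in\{0,\dots,T-1\}$ with $G_0(t_0)\ge1/T$.

Let $\chi$ equal $1$ for $|\alpha|\le1/N$ and $0$ for $|\alpha|\ge2/N$. In between, let it equal $1-10\xi^3+15\xi^4-6\xi^5$, where $\xi=N|\alpha|-1$. This function is even and twice continuously differentiable, with $0\le\chi\le1$ and $|\chi''|\le6N^2$. The function

$$s(z)=\int\chi(\alpha)\exp(2\pi i\alpha z)\,d\alpha$$

is real, and for real $z$

$$|s^{(j)}(z)|\le\int_{-2/N}^{2/N}|2\pi\alpha|^j\,d\alpha=\frac4{(j+1)N}\left(\frac{4\pi}N\right)^j. \tag{9}$$

For every real $t$ define

$$g(t)=\frac1S\sum_{x\in X}s(w\cdot x-t)\,b(x)=\int\chi(\alpha)\Phi(\alpha)\exp(-2\pi i\alpha t)\,d\alpha.$$

We need three properties of $g$. First, (8) gives

$$\|g(t)-G(t)\|\le\delta\qquad\text{for integer } t. \tag{10}$$

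Second, $|g_0'|\le8\pi/N^2$ by (9). Therefore

$$g_0(t)\ge\frac1T-\delta-\frac{8\pi L}{N^2}\ge\frac{0.7}T\qquad(t_0\le t\le t_0+L). \tag{11}$$

Third, two integrations by parts give

$$z^2s(z)=-\frac1{4\pi^2}\int\chi''(\alpha)\exp(2\pi i\alpha z)\,d\alpha.$$

The function $\chi''$ vanishes outside $A$, and $|\Phi_0|\le\|\Phi\|$. Hence, for every real $t$,

$$\left|\frac1S\sum_{x\in X}s(w\cdot x-t)\,(w\cdot x-t)^2\right|\le\frac{6N^2}{4\pi^2}\,\delta\le T^2\delta. \tag{12}$$

Thus $g(t)$ behaves like a sum over the level set $w\cdot x=t$ even when $t$ is fractional and that set is empty.

**Construction of the curve.** Let $s_x(t)$ be the Taylor polynomial of degree $d$ of $t\mapsto s(w\cdot x-t)$ at $t_0$. On $[t_0,t_0+L]$, by (9), (7) and $d\ge2$,

$$|s_x(t)-s(w\cdot x-t)|\le\frac1N\left(\frac{4\pi L}N\right)^{d+1}\le\left(\frac{4\pi}{100n^2}\right)^3\frac1{\kappa N^3}\le\frac\delta\kappa. \tag{13}$$

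Define

$$p(t)=\frac1S\sum_{x\in X}s_x(t)\,b(x)+3\delta e. \tag{14}$$

On the same interval $p_0\ge g_0+2\delta>0$.

By (6), (10) and (13), $\|p(k)-G(k)-3\delta e\|\le2\delta$. Consequently

$$p(k)=G(k)+2\delta(e+v)+\delta e$$

for some $v$ with $\|v\|\le1$. This proves a).

For b), put $t=k+\frac12$ and

$$f_k(x)=(w\cdot x-k)(w\cdot x-k-1)=(w\cdot x-t)^2-\tfrac14.$$

For Boolean $x$, the number $w\cdot x$ is an integer and $|w\cdot x-t|\le T+L\le1.01T$. Hence $0\le f_k<f_k+\frac1{16}\le2T^2$.

Let $\ell$ be the linear functional defined by $\ell(1,u)=\tilde f_k(\pi u)+\frac1{16}$. Then

$$\ell(b(x))=(w\cdot x-t)^2-\tfrac3{16}\in[0,2T^2],$$

and also $\ell(e)\le2T^2$. By (11) and (12),

$$\ell(g(t))\le T^2\delta-\frac3{16}\cdot\frac{0.7}T.$$

By (13) and (14),

$$\ell(p(t))\le\ell(g(t))+2T^2\delta+6T^2\delta\le\frac{0.09-0.13}T<0.$$

Division by $p_0(t)$ gives b). ∎

**Proof of Theorem 1.** Let $K$ be the cone generated by $b(X)$. We show that it is $(R+1)$-rounded, using the normalization of Kiefer and Wolfowitz [19].

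In coordinates on $V$, choose probability weights $\nu_x$ maximizing $\det\sum\nu_xb(x)b(x)^{\mathsf T}$. Change coordinates so that this matrix is the identity, and write $|\cdot|$ for the resulting Euclidean norm. Moving the weights towards a single $x$ cannot increase the logarithm of the determinant, so $|b(x)|^2\le\dim V\le R+1$.

Put $e=\sum\nu_xb(x)$ and $\|v\|=\sqrt{R+1}\,|v|$. Then $\|b(x)\|\le R+1$. If $\|v\|\le1$, all coefficients in

$$e+v=\sum_x\nu_x\bigl(1+\langle v,b(x)\rangle\bigr)b(x)$$

are nonnegative. This proves (6) with $\kappa=R+1$.

Let $L$ be the number claimed in the theorem. We may assume $L\ge1$.

- For $d=n$, take $N=200n^2L$. Then $6T\le\Theta$. It follows that $\kappa N^2\le S\le2^n$, so the second inequality of (7) holds too.
- For $d=2$, take $N=\kappa(100n^2L)^3$. Again $6T\le\Theta$, and the second inequality of (7) is an equality.

Apply Lemma 1. By a), $\gamma(k)\in\operatorname{conv}B(X)\subseteq C$. By (4), $\tilde f_k\ge-2\varepsilon T^2\ge-\frac1{18}$ on $\pi(C)$. Hence $\gamma(k+\frac12)\notin C$ by b). ∎

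We now turn to descriptions of $C$. A *polynomial description of total degree $D\ge1$* is any Boolean combination of sign conditions on real polynomials whose degrees sum to $D$. The polynomials need not be convex. Their coefficients and numbers of monomials are unrestricted.

**Theorem 2.** *If an $\varepsilon$-formulation $C\subseteq\mathbb R^R$ has a polynomial description of total degree $D$, then $D\ge\Theta/(2400n^5)$, where $\Theta$ is given by (5). In particular, for an exact formulation,*

$$\max(R+1,D)\ge\frac{S^{1/8}}{400n^4}. \tag{15}$$

A real homogeneous polynomial $F$ of degree $r$ is *hyperbolic* in direction $a$ if $F(a)>0$ and, for every $u$, all roots of $\lambda\mapsto F(u-\lambda a)$ are real. These roots $\lambda_1(u)\le\dots\le\lambda_r(u)$ are the *eigenvalues* of $u$. The *closed cone* of $F$ is $\Lambda=\{\lambda_1\ge0\}$, and its *open cone* is $\{\lambda_1>0\}$. We use the following facts from Gårding's theory (see [10, 20]):

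- Both cones are convex.
- $F$ is hyperbolic in every direction from its open cone, and the cones do not depend on this direction.
- $\lambda_i(u)\le\lambda_i(u+v)$ for all $i$ and $u$, and all $v\in\Lambda$.

A *hyperbolic description of degree $r$* represents $C$ as the intersection of such a cone $\Lambda$ with an affine subspace. A system of $r$ linear inequalities, or a linear matrix inequality of order $r$, takes this form after the addition of slack variables. Several hyperbolic constraints combine into one by multiplying their polynomials.

**Theorem 3.** *If an $\varepsilon$-formulation, of any dimension, has a hyperbolic description of degree $r$, then*

$$r+1\ge\min\left\{\frac{S^{1/8}}{400n^4},\ \frac{\varepsilon^{-1/2}}{2400n^5}\right\}. \tag{16}$$

We treat the two theorems together. For a polynomial description put $\kappa=R+1$. For a hyperbolic description put $\kappa=D=r+1$.

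**Lemma 2.** *Let $C$ be a convex set with a description of either kind. Let $B(x)\in C$ and $\pi B(x)=y(x)$ for $x\in X$; condition (4) is not assumed. Put $T=400n^5D$, and suppose that $S\ge\kappa^2(6T)^6$. Then there are $u\in C\cap\operatorname{aff}B(X)$ and a quadratic $f$ such that*

$$0\le f\le2T^2\ \text{ on }\{0,1\}^n,\qquad \tilde f(\pi u)<-\tfrac1{16}. \tag{17}$$

**Proof.** Take $d=n$, $L=2nD$ and $N=200n^2L$. Then $T=n^2N$ and $\kappa N^2\le S\le2^n$, so (7) holds. The curve of Lemma 1 lies in $\operatorname{aff}B(X)$. It therefore suffices to choose a $\kappa$-rounded cone and to show that one of the $L$ points $\gamma(k+\frac12)$ belongs to $C$.

**The polynomial case.** Use the cone from the proof of Theorem 1, so that $\gamma(k)\in C$. If $\gamma(k+\frac12)\notin C$, some polynomial $Q$ of the description has different signs at these two points (zero counts as a sign). Then $Q\circ\gamma$ is not identically zero and has a root in $[k,k+\frac12]$.

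The numerator of $Q\circ\gamma$ has degree at most $n\deg Q$. So at most $nD$ of these disjoint intervals can contain such a root, and $nD<L$.

**The hyperbolic case.** Put $K=V\cap(\mathbb R_+\times\Lambda)$. If $(1,u)\in K$, then $u\in\Lambda\cap\operatorname{aff}B(X)\subseteq C$.

We first show that $K$ is the closed cone of a hyperbolic polynomial $H$ on $V$, of degree at most $r+1$, whose open cone contains $\bar b=S^{-1}\sum_x b(x)$. This is the known passage to a face (compare [21]); we include the argument.

The polynomial $F_1(u_0,u)=u_0F(u)$ is hyperbolic in direction $a_1=(1,a)$, with closed cone $\mathbb R_+\times\Lambda$. Let $j$ be the number of zero eigenvalues of $\bar b$. For $v\in V$ near $\bar b$, both $v$ and $2\bar b-v$ are nonnegative combinations of the $b(x)$. Hence $0\le\lambda_i(v)\le2\lambda_i(\bar b)$, and $v$ has at least $j$ zero eigenvalues.

The coefficients of $\lambda^0,\dots,\lambda^{j-1}$ in $F_1(v+\lambda a_1)$ thus vanish on an open subset of $V$, and so on all of $V$. Consequently

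$$F_1(v+\lambda a_1)=\lambda^jF_2(v,\lambda)\qquad(v\in V),$$

where $F_2$ is hyperbolic on $V\times\mathbb R$ in direction $(0,1)$. The eigenvalues of $(v,0)$ are those of $v$ with $j$ zeros removed. So $(v,0)$ lies in the closed cone of $F_2$ exactly when $v\in K$, and $(\bar b,0)$ lies in the open cone. Changing the direction to $(\bar b,0)$ shows that $H(v)=F_2(v,0)$ has the required properties.

Next we round $K$. Let $e$ maximize $H$ on $\operatorname{conv}b(X)$. Since $e\in K$ and $H(e)\ge H(\bar b)>0$, the point $e$ lies in the open cone. Let $\mu_i(v)$ be the eigenvalues for $H$ in direction $e$, so that

$$H(e+\tau v)=H(e)\prod_i\bigl(1+\tau\mu_i(v)\bigr).$$

The coefficients of $\tau$ and $\tau^2$ show that $\sum\mu_i(v)$ is linear and that $\|v\|^2=\sum\mu_i(v)^2$ is a quadratic form. This is the form studied in [22].

Maximality of $e$ gives $\sum\mu_i(b(x)-e)\le0$, that is, $\sum\mu_i(b(x))\le\deg H$. The summands are nonnegative, so $\|b(x)\|\le r+1$. If $\|v\|\le1$, all eigenvalues $1+\mu_i(v)$ of $e+v$ are nonnegative. Thus $K$ is $(r+1)$-rounded.

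Apply Lemma 1. By a), all eigenvalues of $p(k)$ are positive, so $H\circ p$ is not identically zero. If $\gamma(k+\frac12)\notin C$, then $p(k+\frac12)$ has a negative eigenvalue. By continuity of the smallest eigenvalue, $H\circ p$ then has a root in $(k,k+\frac12)$. Its degree is at most $n(r+1)<L$, so this cannot happen for every $k$. ∎

**Proof of Theorems 2 and 3.** Suppose that $6T=2400n^5D$ is smaller than both $(S/\kappa^2)^{1/6}$ and $\varepsilon^{-1/2}$. Lemma 2 gives (17), whereas (4) gives $\tilde f(\pi u)\ge-2\varepsilon T^2\ge-\frac1{18}$. This contradiction proves

$$2400n^5D\ge\min\{(S/\kappa^2)^{1/6},\ \varepsilon^{-1/2}\}.$$

When the first term is the minimum, $\max(\kappa,D)^8\ge S/(2400n^5)^6$. Since $(2400n^5)^{3/4}\le400n^4$, both (15) and (16) follow. ∎

**Theorem 4.** *Let $C\subseteq\mathbb R^R$ be an exact formulation.*

a) *Fix a finite list of sets definable in the real field with exponentiation, for example the exponential cone and some power cones. Suppose that $C$ is given by $J\ge1$ constraints, each requiring an affine image of $u$ to lie in a set from the list. Then*

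$$\max(R+1,J)\ge c\,S^{1/26}/n^3,$$

*where $c>0$ depends only on the list.*

b) *Let $X=\{0,1\}^n$ and $R\le2^{n/4}$. Suppose that membership in $C$ is decided by the final sign gate of a circuit with real constants, two-input gates $+,-,\times$, and sign gates. Then the circuit has depth $\Omega(\sqrt n)$.*

**Proof.** a) The real field with exponentiation is o-minimal [23]. Hence the sets in a definable family of subsets of the line have a uniformly bounded number of boundary points [24, Ch. 3].

An affine image of a curve of degree at most two is again such a curve. In the space of a set from the list, it is specified by a bounded number of coefficients. So the set of $t$ at which one constraint holds has at most $c_1$ boundary points, with $c_1$ depending only on the list. Such a curve therefore leaves $C$ at most $c_1J$ times. Theorem 1 gives

$$S\le(R+1)^8\bigl(200n^3(c_1+1)J\bigr)^{18},$$

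which implies the claim.

b) Let the depth be $\Delta$. At most $2^\Delta$ gates of any given depth feed the output. Restrict the circuit to a curve of degree at most $n$.

We partition the parameter interval successively into points and intervals. At stage $i$, on each piece, every gate of depth at most $i$ has the form $Q(t)/p_0(t)^{2^i}$ with $\deg Q\le n2^i$. To pass to stage $i+1$, subdivide at the roots of those arguments of the next sign gates that are not identically zero. This multiplies the number of pieces by at most $3n4^\Delta$.

The output is constant on each final piece, so the curve leaves $C$ at most $(3n4^\Delta)^\Delta$ times. By Theorem 1 this number is at least $2^{\Omega(n)}$, and hence $\Delta=\Omega(\sqrt n)$. ∎

Because Lemma 2 holds for every set $X$, it can be applied to subsets of $X$. This allows integer variables in the formulation. For linear formulations, bounds on the number of integer variables were obtained through the flatness theorem by Cevallos, Weltge and Zenklusen [25], and we use that theorem in a similar way.

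**Theorem 5.** *Let $C$ be convex, with a polynomial or hyperbolic description and with $\kappa$, $D$ as above. Let $C_I$ consist of the points of $C$ whose first $q\ge1$ coordinates are integers. Suppose that $\operatorname{conv}\pi(C_I)=P$.*

a) *If these $q$ coordinates are Boolean on $C_I$, then $S\le2^q\kappa^2(2400n^5D)^6$.*

b) *In general, $S\le\kappa^2(nqD)^{cq}$ for an absolute constant $c$.*

**Proof.** Each $y(x)$ is a vertex of $P$, so we can choose $B(x)\in C_I$. Let $z(x)\in\mathbb Z^q$ consist of its first $q$ coordinates. Put $T=400n^5D$.

a) Some $X'\subseteq X$ with $|X'|\ge S/2^q$ has constant $z(x)$. If the bound fails, Lemma 2 applies to $X'$. The point $u\in\operatorname{aff}B(X')$ that it gives has the same first $q$ coordinates, so $u\in C_I$. But $\tilde f\ge0$ on $P$, contrary to (17).

b) The flatness theorem states that a $j$-dimensional convex body containing no point of a given full-rank lattice has lattice width at most $c_0j^{5/2}$, for an absolute constant $c_0$ [26, §VII.8]. Put $\tau=1/(64T^2)$ and $W=c_0q^{5/2}/\tau$.

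Start with $X'=X$, and write $Z=\operatorname{conv}z(X')$. Suppose that $Z$ has positive dimension and lattice width at most $W$, with respect to the integer points of its affine hull. Then $z(X')$ is covered by at most $W+1$ parallel hyperplanes of that hull. Replace $X'$ by its largest part lying over one of them, and repeat.

The dimension drops at each step. We end with $|X'|\ge S/(W+1)^q$, and $Z$ is either a point or has lattice width greater than $W$.

Suppose that $|X'|\ge\kappa^2(6T)^6$, and take $u$ and $f$ from Lemma 2 applied to $X'$. The set

$$U=(1-\tau)u+\tau\operatorname{conv}B(X')$$

lies in $C$, and on it

$$\tilde f\circ\pi\le-\frac{1-\tau}{16}+2\tau T^2<0.$$

The projection of $U$ to the first $q$ coordinates is a translate of $\tau Z$ inside $\operatorname{aff}Z$. If $Z$ is a point, this projection is that integer point. Otherwise it contains an integer point by the flatness theorem. So $U$ meets $C_I$, which contradicts $\tilde f\ge0$ on $P$.

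Hence $S<(W+1)^q\kappa^2(6T)^6$, and b) follows. ∎

**Examples.** For $X=\{0,1\}^n$ we have $S=2^n$. If the variables are divided into groups of sizes $h_1,\dots,h_v$, with exactly one variable equal to $1$ in each group, then $S=h_1\cdots h_v$. These are the iteration estimates in Theorems 3 and 4 of [3]. By (15) and (16), their eighth roots are, up to a polynomial factor, lower bounds on the size of every exact polynomial or hyperbolic formulation of the corresponding problem (1)–(2).

For the full cube, $P$ is affinely isomorphic to the cut polytope of the complete graph on $n+1$ vertices. It is also a projection of a face of the travelling salesman polytope on $O(n^2)$ cities (see [5] for both facts). Passing to a face adds only one linear equation to a formulation. Hence exact hyperbolic formulations have degree $2^{\Omega(n)}$ for the cut polytope, and $2^{\Omega(\sqrt v)}$ for the travelling salesman polytope on $v$ cities. The same bounds hold for $R+D$ in exact convex formulations with polynomial descriptions. By Theorem 5, a polynomial-size mixed-integer formulation of either kind for the cut polytope needs $\Omega(n)$ integer variables if they are Boolean, and $\Omega(n/\log n)$ in general.

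**Remark on accuracy.** The dependence on $\varepsilon$ in Theorem 2 cannot be more than polynomial. To see this, work in $\operatorname{aff}P$, with $S\ge2$. Let $\ell_i\ge0$, $i=1,\dots,J$, be the facet inequalities of $P$, scaled so that $\max_P\ell_i=1$. Each facet is determined by at most $n^2$ vertices, so $J\le2^{n^3}$. For even $D\ge n^3$, the convex set

$$\sum_i(2\ell_i-1)^D\le J$$

contains $P$, and on it $\ell_i\ge-n^3/D$.

The centre of gravity $\bar y$ of $P$ satisfies $\ell_i(\bar y)\ge1/(n^2+1)$. With $\varepsilon=n^3(n^2+1)/D$, every point $u$ of the set therefore satisfies $(u+\varepsilon\bar y)/(1+\varepsilon)\in P$, which implies (4). So for $0<\varepsilon\le1$, a single convex inequality of degree $O(n^5/\varepsilon)$ gives an $\varepsilon$-formulation. An exponential bound in Theorem 2 thus requires exponentially small $\varepsilon$. Whether hyperbolic formulations of fixed accuracy must be large is not decided here, and the exponent $1/8$ is not claimed to be best possible.

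## CITED LITERATURE

1. G. B. Dantzig, D. R. Fulkerson, S. M. Johnson, *Oper. Res.*, **2**, 393 (1954).
2. R. E. Gomory, *Bull. Amer. Math. Soc.*, **64**, 275 (1958).
3. Yu. Yu. Finkelshtein, *On an algorithm for solving integer linear programming problems with Boolean variables* (1965); translation at sovietrxiv.org/items/ru-196501.10514.
4. M. Yannakakis, *J. Comput. System Sci.*, **43**, 441 (1991).
5. S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, R. de Wolf, *J. ACM*, **62**, No. 2, Art. 17 (2015).
6. J. R. Lee, P. Raghavendra, D. Steurer, *Proc. 47th STOC*, 567 (2015).
7. OpenAI, *Exponential PSD rank of positively shifted matching matrices*, preprint, github.com/openai/math (2026).
8. P. K. Kothari, A. D. Lin, *Exponential lower bounds on semidefinite programming relaxations for CSPs*, arXiv:2612.02300 (2026).
9. *Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence*, arXiv:2612.35578 (2026).
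10. J. Renegar, *Found. Comput. Math.*, **6**, 59 (2006).
11. P. Raghavendra, N. Ryder, N. Srivastava, B. Weitz, *Proc. 30th SODA*, 2322 (2019).
12. C. Scheiderer, *SIAM J. Appl. Algebra Geom.*, **2**, 26 (2018).
13. J. Saunderson, *SIAM J. Optim.*, **30**, 1033 (2020).
14. H. Fawzi, J. Gouveia, P. A. Parrilo, J. Saunderson, R. R. Thomas, *SIAM Rev.*, **64**, 866 (2022).
15. E. Boros, P. L. Hammer, *Math. Oper. Res.*, **18**, 245 (1993).
16. D. Grigoriev, *Comput. Complexity*, **10**, 139 (2001).
17. R. Impagliazzo, M. Naor, *J. Cryptology*, **9**, 199 (1996).
18. K. Mulmuley, *SIAM J. Comput.*, **28**, 1460 (1999).
19. J. Kiefer, J. Wolfowitz, *Canad. J. Math.*, **12**, 363 (1960).
20. F. R. Harvey, H. B. Lawson, *Comm. Pure Appl. Math.*, **66**, 1102 (2013).
21. B. F. Lourenço, V. Roshchina, J. Saunderson, *Math. Program.*, **204**, 753 (2024).
22. H. H. Bauschke, O. Güler, A. S. Lewis, H. S. Sendov, *Canad. J. Math.*, **53**, 470 (2001).
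23. A. J. Wilkie, *J. Amer. Math. Soc.*, **9**, 1051 (1996).
24. L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge, 1998.
25. A. Cevallos, S. Weltge, R. Zenklusen, *Lifting linear extension complexity bounds to the mixed-integer setting*, Proc. 29th SODA (2018); arXiv:1712.02176.
26. A. Barvinok, *A Course in Convexity*, Providence, 2002.
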